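# A Short Proof of Consistency of Spectral Partitioning of Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform hypergraph can be partitioned by flattening its affinity tensor and applying normalized spectral clustering to the resulting Gram matrix. Ghoshdastidar and Dukkipati (2014) gave an almost sure bound on the number of nodes that this method misclusters under a planted partition model. We present a short, self-contained proof of their theorem. Instead of comparing sample eigenvectors with population eigenvectors, we compare two nodes of the same class with each other. A single identity shows that such nodes have nearly the same embedding, and a rank argument then determines the output of $k$-means. The proof also gives a stronger conclusion. Under the original hypotheses, almost surely the algorithm recovers the planted partition exactly for all large sample sizes.

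## 1 Introduction

Spectral partitioning represents each node of a graph by a row of an eigenvector matrix and then clusters these rows. In problems such as subspace clustering, affinities involve $m$ points at a time, so the data form an $m$-uniform hypergraph. Govindu [1] proposed to cluster such data through a flattening of the affinity tensor. Ghoshdastidar and Dukkipati [2] introduced a planted partition model for this setting and bounded the error of a normalized form of the method. Their main result, [2, Theorem 1], is the subject of this paper.

The proof in [2] follows the plan of Rohe *et al.* [3]. It diagonalizes a population matrix and proves separate concentration bounds for Gram entries and degrees. It then matches sample and population eigenvalues and applies the Davis–Kahan theorem [4]. Later analyses of related algorithms [5, 6, 7] cover sparse models by combining subspace perturbation with matrix concentration inequalities. The algorithm is also studied in the thesis [8], whose proof we have not examined. For graphs, exact recovery is often obtained by comparing each row of the sample eigenvector matrix with its population counterpart [9, 10, 11], which requires a finer perturbation analysis.

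We show that the theorem of [2] has a more direct proof. The contributions are as follows.

**(1)** We prove the theorem with its original hypotheses and its original definition of misclustering. Beyond elementary linear algebra and the Borel–Cantelli lemma, the only tool is one application of McDiarmid's inequality [12]. We do not compute the leading population eigenvectors, invoke a subspace perturbation theorem, or estimate distances between classes.

**(2)** We show that the same hypotheses always imply exact recovery. The bound of [2] gives this conclusion only when it falls below one.

Several ingredients are known. Entrywise concentration of the Gram matrix is the starting point of [2, 3]. It is a familiar fact that twin vertices produce eigenvectors supported on two coordinates [13, 14], and distances between embedded nodes are used for recovery in [15, 16]. Identity (8) below is the one-vector case of the residual argument underlying [4]. Boedihardjo *et al.* [11] observed that a row-wise error of a small multiple of $n^{-1/2}$ suffices for several rounding methods. It is also standard that $k-1$ centers cannot fit a matrix with a large $k^{th}$ singular value; see [5] for hypergraphs. Our contribution is to combine these ideas into an argument that needs only distances within a class.

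## 2 Planted partition model for uniform hypergraphs

We recall the model of [2]. Let $m\ge2$ and write $[n]=\{1,\dots,n\}$. A map $\psi:[n]\to[k]$ divides the nodes into $k$ nonempty classes, the largest of size $\overline S_n$. The matrix $Z\in\{0,1\}^{n\times k}$ has $Z_{ia}=1$ exactly when $\psi_i=a$.

Let $B\in[0,1]^{k\times\cdots\times k}$ be a symmetric tensor of order $m$. For each multiset $e=\{i_1,\dots,i_m\}$ of nodes, draw an independent Bernoulli variable $\xi_e$ with mean $B_{\psi_{i_1}\dots\psi_{i_m}}$. The affinity tensor and its expectation are

$$A_{i_1\dots i_m}=\xi_{\{i_1,\dots,i_m\}},\qquad \mathcal A_{i_1\dots i_m}=B_{\psi_{i_1}\dots\psi_{i_m}}.$$

Repeated indices are allowed, as in [2]. The parameters may vary with $n$, although we omit this subscript on matrices. No assumption is made on the joint law of the hypergraphs for different $n$.

Two special cases are considered in [2], both with $0<q<p\le1$.

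- In *subspace clustering*, all classes have size $n/k$. The entries $B_{a\dots a}$ equal $p$, and the others equal $q$.
- In *point set matching*, there are two classes, of sizes $\sqrt n$ and $n-\sqrt n$. The entry $B_{1\dots1}$ equals $p$, and the others equal $q$.

## 3 The spectral algorithm and its consistency

The flattening of $A$ is the $n\times n^{m-1}$ matrix $\widehat A$ with entries $A_{iI}$, where $i\in[n]$ and $I\in[n]^{m-1}$. The flattenings $\widehat{\mathcal A}$ and $\widehat B$ are defined in the same way.

---

**Algorithm 1** Spectral partitioning of a uniform hypergraph [2]

1. Form $W=\widehat A\widehat A^T$ and the diagonal matrix $D$ with $D_{ii}=\sum_jW_{ij}$.
2. Form $L=D^{-1/2}WD^{-1/2}$.
3. Let the columns of $X\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $L$. Denote its rows by $x_1,\dots,x_n$.
4. Choose labels $\phi:[n]\to[k]$ and centers $\nu_1,\dots,\nu_k$ minimizing $\sum_i\|x_i-\nu_{\phi_i}\|_2^2$. Return $\phi$.

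---

As in [2, Lemma 8], the $k$-means step is taken to attain a global minimum. We write $c_i=\nu_{\phi_i}$ for the center assigned to node $i$.

### 3.1 Consistency and exact recovery

Let $\mathcal W=\mathsf E[W]$, $\mathcal D=\mathsf E[D]$ and $\mathcal L=\mathcal D^{-1/2}\mathcal W\mathcal D^{-1/2}$. Denote the smallest and largest diagonal entries of $\mathcal D$ by $\underline{\mathcal D}_n$ and $\overline{\mathcal D}_n$. Writing $\lambda_k$ for the $k^{th}$ largest eigenvalue, define

$$C=(Z^TZ)^{1/2}\widehat B\,(Z^TZ)^{\otimes(m-1)}\widehat B^T(Z^TZ)^{1/2},\qquad \delta_n=\frac{\lambda_k(C)}{\overline{\mathcal D}_n}-\frac{2n^{m-1}}{\underline{\mathcal D}_n}.$$

Misclustering is defined in [2, 3] as follows. Let $V=Z\mu$, with $\mu\in\mathbb R^{k\times k}$, have orthonormal columns. Take a singular value decomposition $V^TX=Q_1\Sigma Q_2^T$, and set $O=Q_1Q_2^T$. With $z_i$ the $i^{th}$ row of $Z$, let

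$$M_n=\Big\{i:\ \|c_i-z_i\mu O\|_2\ge(2\overline S_n)^{-1/2}\Big\}.\tag{1}$$

In [2], $\mu$ is chosen so that the columns of $V$ are leading eigenvectors of $\mathcal L$. Our bound holds for every choice of $\mu$.

**Theorem 1.** *Suppose that for all sufficiently large $n$,*

$$\delta_n>0\qquad\text{and}\qquad \underline{\mathcal D}_n\ge n^m(m-1)!\sqrt{\frac2{\log n}},\tag{2}$$

*and that $(\log n)^{3/2}=o\big(\delta_nn^{\frac{m-1}2}\big)$. Put*

$$\varepsilon_n=\frac{8n^{\frac{m+1}2}\log n}{\underline{\mathcal D}_n},\qquad \gamma_n=\frac{3\varepsilon_n}{\delta_n}.$$

*Then $\gamma_n\to0$. Almost surely, for all sufficiently large $n$, Algorithm 1 returns the planted partition up to relabeling, and $|M_n|\le2\overline S_n\gamma_n^4$. In particular,*

$$|M_n|=O\left(\frac{\overline S_n(\log n)^2n^{m+1}}{\delta_n^2\,\underline{\mathcal D}_n^2}\right)\quad\text{almost surely.}\tag{3}$$

The hypotheses and conclusion (3) are exactly those of [2, Theorem 1]. The bound in (3) is of order $\overline S_n\gamma_n^2$, so our bound is smaller by a factor of order $\gamma_n^2$. For subspace clustering, we obtain the following.

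**Corollary 2.** *In the subspace clustering model with $m,p,q$ fixed, suppose that*

$$k^m=o\Big(\min\big\{n,\ n^{\frac{m-1}2}(\log n)^{-3/2}\big\}\Big).$$

*Then, almost surely, Algorithm 1 recovers the planted partition for all sufficiently large $n$.*

This range includes the condition $k=O(n^{1/(2m)}/\log n)$ of [2, Corollary 2]. It also gives exact recovery for $m=2$, where that corollary shows only $|M_n|/n\to0$.

We make no claim for point set matching, because the hypothesis $\delta_n>0$ fails there, contrary to [2, Corollary 3]. To see this, put $s=\sqrt n$ and $y=(Z^TZ)^{-1/2}(1,-1)^T$. Then $y^TCy=(p-q)^2s^{m-1}$ and $\|y\|_2^2\ge1/s$. Hence $\lambda_2(C)\le s^m\le n^{m-1}$, which gives $\delta_n<0$.

## 4 Analysis of the algorithm

The argument has four steps, of which only the first involves probability.

**(1)** Every entry of $L$ is close to the corresponding entry of $\mathcal L$.

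**(2)** Consequently, rows of $X$ from the same class are close to each other.

**(3)** Since $X$ has orthonormal columns, $k$-means must then return the classes.

**(4)** The centers are therefore the class means, from which we bound $|M_n|$.

We state these steps as lemmas and prove them in the supplementary material below.

**Lemma 3.** *Let $n\ge2$. Suppose that the degree bound in (2) holds and $\varepsilon_n\le1$. With probability at least $1-2n^{-2}$, the matrix $D$ is invertible and*

$$\max_{i,j}|L_{ij}-\mathcal L_{ij}|\le\frac{\varepsilon_n}n.\tag{4}$$

Keeping the estimate in entrywise form lets us treat each pair of nodes separately. Let $e_1,\dots,e_n$ be the standard basis. If $\psi_i=\psi_j$ and $i\ne j$, then $e_i-e_j$ is an eigenvector of $\mathcal L$ with a small eigenvalue. By (4), it is nearly an eigenvector of $L$, and so it is nearly orthogonal to the columns of $X$.

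**Lemma 4.** *If (4) holds and $\delta_n\ge3\varepsilon_n>0$, then $\|x_i-x_j\|_2\le\gamma_n/\sqrt n$ whenever $\psi_i=\psi_j$.*

The next lemma makes no assumption on the class sizes or on the distances between classes.

**Lemma 5.** *Let $X\in\mathbb R^{n\times k}$ have orthonormal columns, and let $0\le\gamma<1/3$. Suppose that $\|x_i-x_j\|_2\le\gamma/\sqrt n$ whenever $\psi_i=\psi_j$. Then every global minimizer of the $k$-means objective has the planted classes as its clusters, and $\sum_i\|x_i-c_i\|_2^2\le\gamma^2$.*

This settles exact recovery. Definition (1), however, concerns the positions of the centers and can count correctly labeled nodes. It therefore needs one more calculation.

**Lemma 6.** *Under the hypotheses of Lemma 5, $|M_n|\le2\overline S_n\gamma^4$.*

**Proof of Theorem 1.** The degree bound in (2) gives

$$\varepsilon_n\le6(\log n)^{3/2}n^{-\frac{m-1}2}.$$

Thus $\varepsilon_n\to0$, and the last hypothesis gives $\gamma_n\to0$. By Lemma 3 and the Borel–Cantelli lemma, almost surely (4) holds for all large $n$. Once also $\gamma_n<1/3$, Lemma 4 applies, and Lemmas 5 and 6 apply with $\gamma=\gamma_n$. They give exact recovery and $|M_n|\le2\overline S_n\gamma_n^4\le2\overline S_n\gamma_n^2$, which implies (3). ∎

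## 5 Concluding remarks

We proved the consistency theorem of [2] by showing that each class has a small diameter in the spectral embedding. Orthonormality of the eigenvectors then forces $k$-means to recover the partition exactly. Like the original theorem, the result concerns dense hypergraphs and a global optimum of $k$-means. It does not replace the sharper concentration arguments needed for sparse models [5, 6, 7].

## References

[1] V. M. Govindu. A tensor decomposition for geometric grouping and segmentation. In *CVPR*, 2005.

[2] D. Ghoshdastidar and A. Dukkipati. Consistency of spectral partitioning of uniform hypergraphs under planted partition model. In *Advances in Neural Information Processing Systems 27*, pages 397–405, 2014.

[3] K. Rohe, S. Chatterjee, and B. Yu. Spectral clustering and the high-dimensional stochastic blockmodel. *Annals of Statistics*, 39(4):1878–1915, 2011.

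[4] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[5] D. Ghoshdastidar and A. Dukkipati. Consistency of spectral hypergraph partitioning under planted partition model. *Annals of Statistics*, 45(1):289–315, 2017.

[6] D. Ghoshdastidar and A. Dukkipati. Uniform hypergraph partitioning: Provable tensor methods and sampling techniques. *Journal of Machine Learning Research*, 18:1–41, 2017.

[7] Z. T. Ke, F. Shi, and D. Xia. Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.

[8] D. Ghoshdastidar. *Consistency of Spectral Algorithms for Hypergraphs under Planted Partition Model*. PhD thesis, Indian Institute of Science, 2016.

[9] V. Lyzinski, D. L. Sussman, M. Tang, A. Athreya, and C. E. Priebe. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. arXiv:1310.0532.

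[10] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. arXiv:1709.09565.

[11] M. Boedihardjo, S. Deng, and T. Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[13] A. Banerjee and J. Jost. On the spectrum of the normalized graph Laplacian. arXiv:0705.3772.

[14] S. Butler. Using twins and scaling to construct cospectral graphs for the normalized Laplacian. arXiv:1409.8329.

[15] V. Vu. A simple SVD algorithm for finding hidden partitions. *Combinatorics, Probability and Computing*, 27(1):124–140, 2018.

[16] C. S. Mukherjee and J. Zhang. Detecting hidden communities by power iterations with connections to vanilla spectral algorithms. arXiv:2211.03939.

# Supplementary material

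We use McDiarmid's inequality [12] in the following form. Let $f$ be a function of finitely many independent variables $\xi_e$, and suppose that changing $\xi_e$ alone changes $f$ by at most $b_e$. Then, for $t>0$,

$$\mathsf P\big(|f-\mathsf Ef|\ge t\big)\le2\exp\Big(-2t^2\Big/\sum_eb_e^2\Big).$$

**Proof of Lemma 3**

Fix $i,j$, possibly equal. The entry $W_{ij}=\sum_IA_{iI}A_{jI}$ is a sum of $n^{m-1}$ terms in $\{0,1\}$. These terms need not be independent. Let $b_e$ count the terms that involve $\xi_e$. Each term involves at most two variables, and each variable occurs at most $(m-1)!$ times in each of the two positions. Hence

$$\sum_eb_e^2\le\Big(\max_eb_e\Big)\sum_eb_e\le4(m-1)!\,n^{m-1}.$$

Take $t=\sqrt{8(m-1)!\,n^{m-1}\log n}$. McDiarmid's inequality gives $\mathsf P(|W_{ij}-\mathcal W_{ij}|\ge t)\le2n^{-4}$. So, with probability at least $1-2n^{-2}$, every entry of $W-\mathcal W$ has absolute value at most $t$. We work on this event.

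Put $\theta=nt/\underline{\mathcal D}_n$ and $\rho=n^m/\underline{\mathcal D}_n\ge1$. The degree bound says that $\rho\le\sqrt{(\log n)/2}\,/(m-1)!$. It follows that $4\rho\theta\le\varepsilon_n$, and in particular $\theta\le1/4$.

Summing along a row gives $|D_{ii}-\mathcal D_{ii}|\le nt\le\theta\mathcal D_{ii}$. Thus $D$ is invertible, and $r=\sqrt{D_{ii}D_{jj}/(\mathcal D_{ii}\mathcal D_{jj})}$ lies in $[1-\theta,1+\theta]$. Therefore

$$|L_{ij}-\mathcal L_{ij}|=\frac{|W_{ij}-r\mathcal W_{ij}|}{r\sqrt{\mathcal D_{ii}\mathcal D_{jj}}}\le\frac{2(t+\theta n^{m-1})}{\underline{\mathcal D}_n}=\frac{2\theta(1+\rho)}n\le\frac{\varepsilon_n}n.\qquad∎$$

**Proof of Lemma 4**

The columns of $U=Z(Z^TZ)^{-1/2}$ form an orthonormal basis of the vectors that are constant on classes. For $i\ne j$, the two variables $A_{iI}$ and $A_{jI}$ are independent. Since $\widehat{\mathcal A}=Z\widehat B(Z^T)^{\otimes(m-1)}$, we get

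$$\mathcal W=\widehat{\mathcal A}\widehat{\mathcal A}^T+\mathcal P=UCU^T+\mathcal P,\tag{5}$$

where $\mathcal P$ is diagonal with $\mathcal P_{ii}=\sum_I\mathcal A_{iI}(1-\mathcal A_{iI})\in[0,n^{m-1}]$. Both $\mathcal P_{ii}$ and the row sum $\mathcal D_{ii}$ depend only on $\psi_i$.

Let $\psi_i=\psi_j$ and $w=e_i-e_j$. Then $U^Tw=0$, so (5) gives

$$\mathcal Lw=hw,\qquad h=\frac{\mathcal P_{ii}}{\mathcal D_{ii}}\le\frac{n^{m-1}}{\underline{\mathcal D}_n}.\tag{6}$$

If a unit vector $v$ is constant on classes, then $\mathcal D^{-1/2}v$ is also constant on classes. Hence (5) gives

$$v^T\mathcal Lv\ge\lambda_k(C)\,\|\mathcal D^{-1/2}v\|_2^2\ge\frac{\lambda_k(C)}{\overline{\mathcal D}_n}.$$

Put $F=L-\mathcal L$. By (4), $\|F\|_2\le\|F\|_F\le\varepsilon_n$. The min–max principle, applied to the $k$-dimensional range of $U$, yields

$$\lambda_k(L)\ge\frac{\lambda_k(C)}{\overline{\mathcal D}_n}-\varepsilon_n\ge h+\delta_n-\varepsilon_n\ge h+\frac23\delta_n.\tag{7}$$

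Now write $X^TL=\Lambda X^T$, where the diagonal matrix $\Lambda$ contains the $k$ largest eigenvalues of $L$. By (6),

$$(\Lambda-hI_k)\,X^Tw=X^TFw.\tag{8}$$

Here $X^Tw=(x_i-x_j)^T$, and each coordinate of $Fw$ has absolute value at most $2\varepsilon_n/n$. From (7) and (8),

$$\frac23\delta_n\|x_i-x_j\|_2\le\|Fw\|_2\le\frac{2\varepsilon_n}{\sqrt n}.\qquad∎$$

**Proof of Lemma 5**

Choose any one representative from each class, and let $i^*$ denote the representative of the class of $i$. Using their rows as centers costs at most $\gamma^2$. Hence any optimal solution satisfies $\sum_i\|x_i-c_i\|_2^2\le\gamma^2$.

At an optimum, each row is assigned to a nearest center, so $\|x_{i^*}-c_{i^*}\|_2\le\|x_{i^*}-c_i\|_2$. Consequently,

$$\|x_i-c_{i^*}\|_2\le\|x_i-x_{i^*}\|_2+\|x_{i^*}-c_i\|_2\le\frac{2\gamma}{\sqrt n}+\|x_i-c_i\|_2.$$

The matrix $Y$ whose $i^{th}$ row is $c_{i^*}$ therefore satisfies $\|X-Y\|_F\le3\gamma<1$. For every unit vector $u\in\mathbb R^k$ we have $\|Xu\|_2=1$, and so $Yu\ne0$. Thus $Y$ has rank $k$, which forces the $k$ representatives to have distinct centers.

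The representatives were arbitrary, so nodes from different classes never share a center. There are $k$ classes and at most $k$ centers. Each class therefore uses exactly one center, and the clusters are the classes. ∎

**Proof of Lemma 6**

Let $G$ have rows $c_1,\dots,c_n$. Optimal centers are cluster means, so by Lemma 5 they are the class means. That is, $G=VV^TX$, and hence

$$G-VO=VQ_1(\Sigma-I_k)Q_2^T.$$

The singular values $\sigma_a$ of $V^TX$ lie in $[0,1]$. Therefore

$$\|G-VO\|_F\le\sum_a(1-\sigma_a)\le\sum_a(1-\sigma_a^2)=\|X\|_F^2-\|V^TX\|_F^2=\|X-G\|_F^2\le\gamma^2.$$

By (1), each node of $M_n$ contributes at least $1/(2\overline S_n)$ to $\|G-VO\|_F^2$. It follows that $|M_n|\le2\overline S_n\gamma^4$. ∎

**Proof of Corollary 2**

All entries of $\mathcal A$ are at least $q$, so (5) gives $\underline{\mathcal D}_n\ge q^2n^m$. Thus the degree bound in (2) holds for large $n$. Also, $\overline{\mathcal D}_n\le n^m$.

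In this model $C=(n/k)^m\widehat B\widehat B^T$. The columns of $\widehat B$ indexed by constant tuples form the matrix $H=(p-q)I_k+q\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. Hence $\widehat B\widehat B^T-H^2$ is positive semidefinite, and $\lambda_k(C)\ge(n/k)^m(p-q)^2$. Since $k^m=o(n)$, for large $n$ we have

$$\delta_n\ge\frac{(p-q)^2}{k^m}-\frac2{q^2n}\ge\frac{(p-q)^2}{2k^m}>0.$$

The other restriction on $k$ now gives $(\log n)^{3/2}=o\big(\delta_nn^{\frac{m-1}2}\big)$, and Theorem 1 applies. ∎
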